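# The Global Optimum over All Heat Exchanger Networks with Linear Area Costs and Additive Film Resistances Is a Finite Stagewise Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the global optimization of heat exchanger networks over all configurations, including arbitrary splits, bypasses, recycles and nonisothermal mixing. Exchangers are countercurrent and are sized with the exact logarithmic mean temperature difference. Cost is proportional to area, every hot–cold match is allowed, and no minimum approach temperature is imposed.

It is shown that if the overall resistance of each match is the sum of two stream-dependent film resistances, then every feasible problem has a global optimum, and one optimum is a stagewise network with isothermal mixing and finitely many stages. The superstructure of Yee and Grossmann, with utilities admitted in every stage, therefore loses nothing once it has enough stages. The same holds for arbitrary match-dependent costs whose largest and smallest coefficients have a ratio below 4, and the constant 4 cannot be increased. For rational data, an optimal network and a certificate of global optimality can be computed exactly in finitely many steps. No a priori bound on the number of stages is obtained.

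## Introduction

Quesada and Grossmann (1992) gave a rigorous global optimization method for one fixed configuration taken from the stagewise superstructure of Yee and Grossmann (1990). They assumed linear area costs, isothermal mixing and arithmetic mean driving forces, and named logarithmic means and the choice of configuration among the remaining tasks. Behind the second task lies a question that no search within a superstructure can answer: does the superstructure contain the best network? It is not even evident that a best network exists, since the cost might keep decreasing as exchangers are added.

For equal heat transfer coefficients the answer is classical. Vertical heat transfer between the composite curves minimizes the area (Hohmann, 1971; Nishida *et al.*, 1971). For unequal coefficients, Nishimura (1980) used optimal control to treat problems with a single hot or a single cold stream. For several streams on both sides, the formula of Townsend and Linnhoff (1984) and the temperature shifts of Ahmad *et al.* (1990) give estimates. Colberg and Morari (1990) and Yee *et al.* (1990) formulated nonconvex NLP models with a chosen number of intervals or stages. Saboo *et al.* (1986) and Jeżowski *et al.* (2003) used linear transportation models on a temperature grid, and Manousiouthakis and Martin (2004) approached area targets through an infinite-dimensional formulation.

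To the best of our knowledge, none of these works shows that the minimum is attained for general stream sets with unequal coefficients, or that stagewise networks can even approach it. The stagewise superstructure is known to exclude many configurations, and larger superstructures are often used instead (Floudas *et al.*, 1986; Huang *et al.*, 2012).

This paper settles both questions for linear area costs and additive film resistances (Property 5). The transportation viewpoint comes from the work just cited. The new steps are an ordering of all optimal heat transfer along a single curve, and a proof that the pattern of matches needs to change only finitely often along that curve. The second step reduces to a system of membranes in contact. It adapts the monotonicity method of Weiss (1999), which Savin and Yu (2019, 2021) applied to totally ordered membranes. Here the membranes obey nonlinear equations and are only partially ordered.

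## Mathematical model

Let $HS$ and $CS$ be finite sets of hot and cold streams. The index $i$ denotes a hot stream, $j$ a cold stream, and $k,l$ any stream. Stream $k$ has a temperature range $I_k=[T_k^L,T_k^U]$ and is of one of two kinds:

- A *sensible* stream has $T_k^L<T_k^U$ and a constant heat capacity flowrate $F_k>0$. Its heat is distributed as $\mu_k=F_k\,dT$ on $I_k$.
- A *latent* stream, such as condensing steam, has $T_k^L=T_k^U$ and a duty $L_k>0$. Then $\mu_k$ is a point mass $L_k$.

Utilities count as streams. Their loads are fixed for now and are released in Corollary 2.

A *network* is any finite steady-state flowsheet of splitters, adiabatic mixers and countercurrent hot–cold exchangers that takes each sensible stream from its supply to its target temperature and meets each latent duty. Different streams are not mixed. Bypasses, recycles and repeated matches are allowed, and intermediate temperatures may leave $I_k$.

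In an exchanger of load $Q>0$, the hot and cold temperatures $T(z)>t(z)$ are affine functions of the transferred heat $z\in[0,Q]$. The exchanger costs

$$c_{ij}\frac{Q}{\mathrm{LMTD}}=\int_0^Q\frac{c_{ij}}{T(z)-t(z)}\,dz, \tag{1}$$

where $c_{ij}>0$ is the price of unit area divided by the overall heat transfer coefficient. **Problem (P)** is to minimize the total cost $C$ over all networks. Its infimum is denoted by $C^*$.

Write $a_{ij}=\sqrt{c_{ij}}$. The main result uses the condition

$$a_{i'j'}<a_{ij'}+a_{i'j}\qquad\text{for all } i,i'\in HS,\ \ j,j'\in CS. \tag{2}$$

This condition holds in two important cases:

- **Additive film resistances.** If $c_{ij}=r_i+r_j$ with arbitrary $r_k>0$, then $c_{i'j'}<c_{ij'}+c_{i'j}$, which implies (2). Taking $r_k$ to be the reciprocal film coefficient gives the minimum area problem.
- **Moderate cost ratios.** If $c_{\max}<4c_{\min}$, then $a_{\max}<2a_{\min}$, which implies (2).

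A *stagewise network* with $K$ stages is given by temperatures $T_k^L=T_{k,0}\le\dots\le T_{k,K}=T_k^U$ and loads $Q_{ijm}\ge0$ such that

$$\sum_l Q_{klm}=F_k(T_{k,m}-T_{k,m-1})\quad(k\text{ sensible}),\qquad \sum_{l,m}Q_{klm}=L_k\quad(k\text{ latent}). \tag{3}$$

Sums over $l$ run over the partners of $k$, regardless of the order of the indices. Each positive $Q_{ijm}$ is an exchanger with end temperatures $(T_{i,m-1},T_{j,m-1})$ and $(T_{i,m},T_{j,m})$, and both end differences must be positive. Within a stage, each stream is split in proportion to its loads and remixed isothermally.

## Motivating Example

Consider the area minimization problem in Table 1.

*Table 1. Data for the motivating example.*

| Stream | Inlet (K) | Outlet (K) | $F$ (kW/K) | $r$ (m²K/kW) |
|---|---|---|---|---|
| H1 | 410 | 310 | 1 | 0.5 |
| H2 | 440 | 340 | 1 | 24.5 |
| C1 | 300 | 400 | 1 | 0.5 |
| C2 | 270 | 370 | 1 | 24.5 |

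The composite curves are 40 K apart everywhere, so vertical heat transfer requires $100\sum_k r_k/40=125$ m². The two matches H1–C1 and H2–C2 have driving forces of 10 K and 70 K and require only $10+70=80$ m².

Enumeration cannot prove that 80 m² is optimal, because there are infinitely many configurations. A lower bound valid for all of them is needed.

## Underestimator functions

Continuous functions $w_k:I_k\to\mathbb R$ will be called *prices* if

$$w_j(t)-w_i(T)\le\frac{c_{ij}}{T-t}\qquad\text{for all }T\in I_i,\ t\in I_j,\ T>t. \tag{4}$$

A *contact* is a quadruple $e=(i,T;j,t)$ with $T>t$ for which (4) is an equality. Define

$$D(w)=\sum_{j}\int w_j\,d\mu_j-\sum_i\int w_i\,d\mu_i. \tag{5}$$

A *plan* $\pi$ is a nonnegative measure on quadruples whose marginal on each stream $k$ is $\mu_k$. Its cost is $\int c_{ij}/(T-t)\,d\pi$, where the integrand is $+\infty$ if $T\le t$. By (4), a plan costs at least $D(w)$, with equality exactly when it is concentrated on contacts.

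The heat transferred in a stagewise network, or in a network without splits, forms a plan of the same cost. A network with nonisothermal mixing need not define a plan, but the bound still holds.

**Property 1.** *For any prices $w$, every network satisfies $C\ge D(w)$.*

*Proof.* We first show that any bounded nondecreasing functions $u_k:\mathbb R\to\mathbb R$ satisfy

$$D(u)\le\sum_{\text{exchangers}}\int_0^Q\big[u_j(t(z))-u_i(T(z))\big]\,dz. \tag{6}$$

Let $\Phi_k$ be a primitive of $u_k$, so that $\Phi_k$ is convex. To a pipe of sensible stream $k$ with heat capacity flowrate $f$ and temperature $T$, assign the flux $f\Phi_k(T)$. A splitter conserves this flux. A mixer cannot increase it, by Jensen's inequality. The cold side of an exchanger adds $\int u_j\,dz$, and the hot side removes $\int u_i\,dz$.

When these balances are summed over all units, the internal pipes cancel, including those in recycles. The supply and target pipes leave the sensible terms of $D(u)$. Latent streams contribute equally to both sides of (6). This proves (6).

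Now take $M>0$ at least as large as the difference between the largest and smallest price. Let $c^M_{ij}(T,t)$ equal $\min\{M,c_{ij}/(T-t)\}$ for $T>t$, and $M$ otherwise. Define on $\mathbb R$

$$u_i(T)=\max_{j,\ t\in I_j}\big[w_j(t)-c^M_{ij}(T,t)\big],\qquad u_j(t)=\inf_{i,\ T\in\mathbb R}\big[u_i(T)+c_{ij}^M(T,t)\big].$$

These functions are bounded and nondecreasing. They satisfy $u_i\le w_i$ on $I_i$ and $u_j\ge w_j$ on $I_j$, so $D(w)\le D(u)$. They also satisfy (4) for all real $T>t$. Hence (6) and (1) give $D(u)\le C$. ∎

## Bounds

Let $T^H(z)$ and $T^C(z)$ be the composite curves, that is, the quantile functions of $\sum_i\mu_i$ and $\sum_j\mu_j$. If (P) is feasible, then

$$\text{the total hot and cold duties agree, and }\ T^H(z)-T^C(z)\ge\delta\ \text{ a.e. for some }\delta>0. \tag{7}$$

To see this, let $\delta$ be the smallest approach in some network. Taking $u\equiv\pm1$ in (6) equates the duties. Taking $u_i=\mathbf 1_{(\theta+\delta,\infty)}$ and $u_j=\mathbf 1_{(\theta,\infty)}$ shows that the cold duty above any $\theta$ is at most the hot duty above $\theta+\delta$. This is (7).

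Set

$$N=\sum_k\Big(1+\Big\lfloor \frac{3(T_k^U-T_k^L)}{\delta}\Big\rfloor\Big),\qquad \delta^*=\frac{c_{\min}\,\delta}{3Nc_{\max}}.$$

**Property 2.** *Under (7), there exist nondecreasing Lipschitz prices $w$ and a plan $\pi$ concentrated on their contacts. Every temperature of every stream occurs in a contact, and every contact has $T-t\ge\delta^*$.*

The proof is given in Appendix A. These $w$ and $\pi$ are fixed from now on. Their set of contacts is compact.

A first consequence is an error bound for grid models of the type used by Jeżowski *et al.* (2003). Divide each $I_k$ into cells of length at most $h$. Join a hot cell to a cold cell whenever the exchanger spanning both has positive end differences, and charge $c_{ij}/\mathrm{LMTD}$ per unit load. Let $LP_h$ be the value of this transportation problem.

**Corollary 1.** *Under (7), if $2h<\delta^*$ then $(1-2h/\delta^*)\,LP_h\le D(w)=C^*\le LP_h$.*

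*Proof.* Every solution of the LP describes a network in which each stream passes through its cells in order and is split within each cell. Thus $D(w)\le C^*\le LP_h$.

Aggregate $\pi$ over the cells. If a pair of cells contains a contact with temperatures $(T,t)$, then all temperature differences in their exchanger are at least $T-t-2h\ge(1-2h/\delta^*)(T-t)$. This gives the first inequality. Letting $h\to0$ gives $D(w)=C^*$. ∎

These grid networks need not be stagewise, and their size may grow without limit as $h\to0$. The next three sections remove both defects under condition (2).

## Geometrical Interpretation

Plot each stream as the curve $(T,w_k(T))$ in the temperature–price plane. Each contact is then a segment of negative slope from a cold point to a hot point. Condition (2) will imply that a single monotone curve crosses all these segments.

We repeatedly use the following inequality for positive numbers:

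$$\frac{(\alpha+\beta)^2}{y+z}\le\frac{\alpha^2}{y}+\frac{\beta^2}{z},\qquad\text{with equality exactly when }\frac y\alpha=\frac z\beta. \tag{8}$$

The *reflection* $(T,w)\mapsto(-T,-w)$, with hot and cold streams interchanged, preserves (2), (4) and the contacts.

**Property 3.** *Assume (2) and (7). One can choose a point $X(e)=(x,W)$ in the interior of each contact segment, continuously in $e$, so that the label $\xi(e)=x+W$ has two properties:*

1. *Contacts with the same label have the same point $X$.*
2. *If two contacts involve the same stream at different temperatures, the one at the higher temperature has the larger label.*

*Proof.* **Separation.** We claim that no hot point $(T,w)$ and cold point $(t,v)$ satisfy both $t\ge T$ and $v\le w$.

Suppose that such points lie on streams $i$ and $j$. The hot point has a contact with a point $(t',v')$ of some stream $j'$. The cold point has a contact with a point $(T',w')$ of some stream $i'$. Since $(T-t')+(T'-t)\le T'-t'$, inequalities (8) and (2) give

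$$v'-w'=(w-v)+\frac{a_{ij'}^2}{T-t'}+\frac{a_{i'j}^2}{T'-t}\ \ge\ \frac{(a_{ij'}+a_{i'j})^2}{T'-t'}\ >\ \frac{c_{i'j'}}{T'-t'}.$$

This contradicts (4).

**The crossing curve.** Define the continuous function

$$\psi(x,W)=\min_{\text{cold }(t,v)}\max(x-t,\ v-W)-\min_{\text{hot }(T,w)}\max(T-x,\ W-w).$$

By the claim, $\psi$ is positive at hot points and negative at cold points. It increases strictly when $x$ increases and $W$ decreases. Each contact segment therefore meets $\Gamma=\{\psi=0\}$ in exactly one point $X(e)$, and that point is interior. Uniqueness and compactness make $X(e)$ continuous.

No two points of $\Gamma$ satisfy $x'>x$ and $W'<W$. Consequently, on $\Gamma$,

$$x'+W'\le x+W\quad\Longrightarrow\quad x'\le x,\ \ W'\le W. \tag{9}$$

This proves the first assertion.

**Order along a stream.** For a contact $e=(i,T;j,t)$, put $s=(T-t)/a_{ij}$. Its endpoints can be written as

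$$X(e)+\alpha_k\,(s,-1/s),\quad k=i,j,\qquad \alpha_i>0>\alpha_j,\quad\alpha_i-\alpha_j=a_{ij}. \tag{10}$$

If $T'\in I_i$, $T'>x$ and $T'\ne T$, then (4) and the strict case of (8) give

$$w_j(t)-w_i(T')<\frac{\alpha_i^2}{T'-x}+\frac{\alpha_j^2}{x-t}.$$

The last term equals $w_j(t)-W$. Hence

$$(T'-x)\big(W-w_i(T')\big)<\alpha_i^2=(T-x)\big(W-w_i(T)\big). \tag{11}$$

Suppose that a contact $e'$ on stream $i$ at $T'>T$ has $\xi(e')\le\xi(e)$. Write $X(e')=(x',W')$. By (9), $x'\le x$ and $W'\le W$, so (11) applies to each of the two contacts at the temperature of the other. Adding the two inequalities yields

$$0<(T-T')(W-W')+(x-x')\big(w_i(T)-w_i(T')\big).$$

Both terms on the right are nonpositive, a contradiction. The case of a cold stream follows by reflection. ∎

Let $T_k(\xi)$ be the largest temperature of stream $k$ in a contact with label at most $\xi$, or $T_k^L$ if there is none. By Property 3, every contact $e$ meets its streams at the temperatures $T_k(\xi(e))$. The function $T_k(\cdot)$ is nondecreasing and maps onto $I_k$, so it is continuous.

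Let $Q_{ij}(\xi,\xi')$ be the heat that $\pi$ assigns to the pair $(i,j)$ on labels in $(\xi,\xi')$. A single label carries no heat of a sensible stream, since $\mu_k$ has no atoms. Therefore

$$\sum_lQ_{kl}(\xi,\xi')=F_k\big(T_k(\xi')-T_k(\xi)\big)\qquad(k\text{ sensible}). \tag{12}$$

The optimal plan thus behaves like a continuum of stages.

## Projections

Call an interval $[\xi,\xi']$ *straight* if the following holds for every pair $(i,j)$ that includes a sensible stream and has $Q_{ij}(\xi,\xi')>0$: the line segment from $(T_i(\xi),T_j(\xi))$ to $(T_i(\xi'),T_j(\xi'))$ consists of contacts.

A straight interval can be built as one stage without any loss. To find such intervals, the price curves are projected locally onto a common temperature axis.

**Property 4.** *Assume (2) and (7). For each $\xi_0$, the interval between $\xi_0$ and $\xi$ is straight whenever $\xi$ is sufficiently close to $\xi_0$.*

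*Proof.* By reflection it suffices to treat $\xi>\xi_0$. If no contact has label $\xi_0$, then by compactness none has a nearby label, and there is nothing to prove.

**Step 1. The local matches.** Let $(x_0,W_0)$ be the common point $X$ of the contacts with label $\xi_0$. Let $E_0$ be the set of their pairs $(i,j)$, and put $T_k^0=T_k(\xi_0)$. By compactness, every contact with a label near $\xi_0$ belongs to a pair in $E_0$.

For a stream $k$ occurring in $E_0$, the vector from $(x_0,W_0)$ to $(T_k^0,w_k(T_k^0))$ determines both $\alpha_k$ and $s$ in (10). Thus $\alpha_k$ does not depend on the partner of $k$, and $s$ is constant on each connected component of $E_0$. We treat one component and call this constant $s_0$.

Call a sensible stream *active* if $T_k(\xi)>T_k^0$ for all $\xi>\xi_0$. By (12), the other sensible streams carry no heat on labels just above $\xi_0$. Let $E$ consist of the pairs in the component for which one stream is active and the other is active or latent.

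For small $\eta>0$, put $J_k=[T_k^0,T_k^0+\eta]$ if $k$ is active and $J_k=\{T_k^0\}$ if $k$ is latent. On an active stream, the labels of contacts at temperature $T$ tend to $\xi_0$ from above as $T\downarrow T_k^0$.

**Step 2. The projected prices.** For $x\in[x_0,x_0+\eta]$, define

$$W_i(x)=\min_{T\in J_i}\Big[w_i(T)+\frac{\alpha_i^2}{T-x}\Big],\qquad W_j(x)=\max_{t\in J_j}\Big[w_j(t)-\frac{\alpha_j^2}{x-t}\Big]. \tag{13}$$

For an active hot stream and small $\eta$, the first bracket is strongly convex in $T$, uniformly in $x$. Indeed, each interior point of $J_i$ has a contact with some $(j,t)$, where $(i,j)\in E_0$ and $t$ is near $T_j^0$. At that point the function $T'\mapsto w_j(t)-a_{ij}^2/(T'-t)$ touches $w_i$ from below on $J_i$. After $\alpha_i^2/(T'-x)$ is added, its second derivative tends uniformly, as $\eta\to0$, to

$$\frac{2}{s_0^3}\Big(\frac1{\alpha_i}-\frac1{a_{ij}}\Big)>0.$$

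Hence, for some $\kappa>0$, the bracket minus $\kappa T^2$ has a supporting line at every interior point and is convex. By the same argument, the second bracket is strongly concave.

Each problem in (13) therefore has a unique solution $\theta_k(x)$, which is Lipschitz in $x$. It is also nondecreasing in $x$, because the mixed derivative is negative in the first bracket and positive in the second. The envelope theorem gives

$$W_k'=s_k^{-2},\qquad\text{where }\ s_k(x)=\frac{\theta_k(x)-x}{\alpha_k}>0. \tag{14}$$

For a latent stream these statements are immediate, with $\theta_k$ constant.

For $(i,j)\in E$, inequalities (4) and (8) show that every value of the first bracket is at least every value of the second. Thus

$$W_i(x)\ge W_j(x), \tag{15}$$

and equality forces $(\theta_i(x),\theta_j(x))$ to be a contact.

Conversely, let $e$ be a contact of this pair with $(T,t)\in J_i\times J_j$. Set $x_e=(\alpha_it-\alpha_jT)/a_{ij}$, which lies in $[x_0,x_0+\eta]$. At $x=x_e$ both (4) and (8) are equalities, so

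$$T=\theta_i(x_e),\quad t=\theta_j(x_e),\quad W_i(x_e)=W_j(x_e),\quad s_i(x_e)=s_j(x_e). \tag{16}$$

Applied to the contacts with label $\xi_0$, this gives $\theta_k(x_0)=T_k^0$, $s_k(x_0)=s_0$ and $W_k(x_0)=W_0$.

**Step 3. The projected heat balances.** For $(i,j)\in E$, restrict $\pi$ to this pair and to $J_i\times J_j$. Let $q_{ij}$ be the image of that restriction under $e\mapsto x_e$.

By Step 1, almost all the heat of an active stream at temperatures just above $T_k^0$ is counted in these measures. Since $\theta_k$ is continuous and nondecreasing and $\mu_k$ has no atoms, (16) gives, for $x$ near $x_0$,

$$\sum_lq_{kl}([x_0,x])=F_k\big(\theta_k(x)-T_k^0\big).$$

Each $q_{ij}$ therefore has a bounded density near $x_0$, which we denote by the same symbol. Almost everywhere,

$$F_k(1+\alpha_ks_k')=\sum_lq_{kl}\quad(k\text{ active}),\qquad 1+\alpha_ks_k'=0\quad(k\text{ latent}), \tag{17}$$

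$$q_{ij}>0\ \Longrightarrow\ W_i=W_j\ \text{ and }\ s_i=s_j. \tag{18}$$

Appendix B proves that (14), (15), (17) and (18), with these initial values, force every $s_k$ to be affine on a right neighborhood of $x_0$. Then every $\theta_k$ is affine there too.

**Step 4. Straightness.** Consider a pair in $E$ with $Q_{ij}(\xi_0,\xi)>0$ for every $\xi>\xi_0$. The remaining pairs impose no condition when $\xi$ is near $\xi_0$.

This pair has contacts with labels above $\xi_0$ and with $x_e>x_0$ arbitrarily close to $x_0$. By (16), the affine functions $s_i$ and $s_j$ coincide. By (14), so do $W_i$ and $W_j$. Hence $x\mapsto(\theta_i(x),\theta_j(x))$ traces a line segment of contacts.

Along this segment the label is continuous, starts at $\xi_0$ and reaches a larger value. It therefore takes every value $\xi$ slightly above $\xi_0$, and it does so at the point $(T_i(\xi),T_j(\xi))$. There are finitely many pairs, so $[\xi_0,\xi]$ is straight for all $\xi$ near $\xi_0$. ∎

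## Partitioning Scheme

**Property 5 (main theorem).** *Assume (2). If problem (P) is feasible, or merely if (7) holds, then (P) has a global optimum that is a stagewise network with isothermal mixing and finitely many stages. Its cost is $D(w)$.*

*Proof.* Choose $\xi^L$ below and $\xi^U$ above all labels. Let $\xi^*$ be the supremum of those $\xi\le\xi^U$ for which $[\xi^L,\xi]$ has a finite partition into straight intervals. Property 4, applied to the left of $\xi^*$, shows that $[\xi^L,\xi^*]$ has such a partition. Applied to the right, it shows that $\xi^*=\xi^U$. Write the partition as $\xi^L=\xi_0<\dots<\xi_K=\xi^U$.

Set $T_{k,m}=T_k(\xi_m)$. For each pair that includes a sensible stream, set $Q_{ijm}=Q_{ij}(\xi_{m-1},\xi_m)$. For a pair of latent streams, place its entire load under $\pi$ in stage 1. The balances (3) follow from (12) and from the marginals of $\pi$.

Since the intervals are straight, every point of every exchanger is a contact. All temperature differences are therefore positive, and the network costs $D(w)$. By Property 1, no network costs less. ∎

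The result extends to free utility loads, flowrates and target temperatures.

**Corollary 2.** *Assume (2). Let the data $p=(F_k,L_k,T_k^L,T_k^U)_k$ range over a compact set, where streams of zero duty are omitted, and let $d(p)$ be a continuous operating cost. If some $p$ admits a network, then the minimum of $d(p)+C$ over all data and all networks is attained by a finite stagewise network.*

*Proof.* Take a minimizing sequence with $p_n\to p$. By Properties 1 and 2, each $p_n$ has a plan that costs no more than its network. A subsequence of these plans converges weakly to a plan $\hat\pi$ for $p$. The cost integrand is nonnegative and lower semicontinuous, so $d(p)$ plus the cost of $\hat\pi$ is at most the infimum.

Let $\phi(\Delta)=1/\Delta$ for $\Delta>0$ and $+\infty$ otherwise. On the real line, the quantile coupling minimizes the integral of every finite convex function of $T-t$ (Santambrogio, 2015, Chapter 2). By monotone approximation the same holds for $\phi$. Hence $\int\phi(T^H-T^C)\,dz$ is finite for the data $p$.

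The function $T^H-T^C$ has finitely many affine pieces. The integral would diverge if any piece reached zero, even at an endpoint. So $p$ satisfies (7), and Property 5 supplies a stagewise network that costs no more than $\hat\pi$. ∎

With additive film resistances, nothing is gained by using a stream as an intermediate carrier of heat.

**Corollary 3.** *Let $c_{kl}=r_k+r_l$ with all $r_k>0$. Enlarge (P) so that heat may pass from any stream $k$ to any stream $l$ at a lower temperature, including $l=k$, with latent duties understood as net duties. If the enlarged problem is feasible, the network of Property 5 exists and is optimal for it.*

*Proof.* The derivations of (6) and (7) are unchanged. Let $w_{\min}$ be the smallest value of any price. For each stream $k$ and each real $T$, let $u_k(T)$ be the supremum of the following numbers:

- $w_{\min}$;
- $w_j(t)-c_{kj}/(T-t)$, for $j\in CS$, $t\in I_j$ and $t<T$;
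- if $k$ is cold, $w_k(t)$ for $t\in I_k$ and $t\le T$.

Each $u_k$ is bounded and nondecreasing. The numbers $\sqrt{r_k+r_l}$ satisfy the triangle inequality. Applying (8) term by term therefore gives $u_l(t)-u_k(T)\le c_{kl}/(T-t)$ for all $k,l$ and all $T>t$.

For hot $k$, we have $u_k=w_k$ on $I_k$, by (4) and the existence of contacts. For cold $k$ and $T\in I_k$, take a contact with some $(i,T')$. Then for $t\in I_j$ with $t<T$,

$$w_j(t)-\frac{c_{kj}}{T-t}\le w_i(T')+\frac{c_{ij}}{T'-t}-\frac{c_{kj}}{T-t}\le w_i(T')+\frac{c_{ik}}{T'-T}=w_k(T).$$

So $u_k=w_k$ on $I_k$ in this case as well. Now (6) gives $C\ge D(w)$ for every network of the enlarged problem. ∎

## Algorithm

The objective (1) contains logarithms, but the optimality conditions do not. For rational data satisfying (2), this leads to an exact method.

**Step 0. Initialization.** Check (7). If it fails, (P) is infeasible. Otherwise set $K=1$.

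**Step 1. Certificate problem.** Take as unknowns:

- the temperatures and loads of a $K$-stage network;
- one price for each latent stream;
- for each sensible stream and stage, the coefficients of a linear fractional price function whose denominator is positive on the temperature range of that stage.

Require that the network be feasible, that the prices be continuous and satisfy (4), and that (4) be an equality along every exchanger with positive load.

**Step 2. Test.** Decide whether the certificate problem has a solution. If it does, return one. Otherwise increase $K$ by one and go to Step 1.

## Convergence

**Property 6.** *For a feasible problem with rational data satisfying (2), the algorithm stops after finitely many steps. It returns a global optimum of (P) whose temperatures, loads and split fractions are algebraic numbers.*

*Proof.* After denominators are cleared, the certificate problem is a first-order formula over the real numbers with rational coefficients. Such a formula can be decided, and an algebraic solution can be computed if a solution exists (Basu *et al.*, 2006). Every solution is globally optimal by Property 1.

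It remains to show that the network and prices of Property 5 have the required form. Suppose that a sensible hot stream $i$ changes temperature in a stage. It then has an exchanger there, along which the partner temperature $t$ is affine in $T$.

At each interior temperature, the function $T'\mapsto w_j(t)-c_{ij}/(T'-t)$ touches the Lipschitz function $w_i$ from below. Thus $w_i'=c_{ij}/(T-t)^2$ almost everywhere. Since $T-t$ is affine in $T$, the price $w_i$ is linear fractional on the stage. Cold streams are treated in the same way. ∎

The last identity shows that parallel branches of a sensible stream have equal values of $(T-t)/\sqrt{c_{ij}}$ at equal stream temperatures. This is the rule found by Nishimura (1980) in his setting.

The algorithm establishes exact solvability and is not claimed to be practical. For numerical work, Corollary 1 gives the value to relative accuracy $\varepsilon$ from one LP. Its size is polynomial in the number of streams, $1/\varepsilon$, $c_{\max}/c_{\min}$ and $\max_k(T_k^U-T_k^L)/\delta$.

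## Examples

### Example 1

For the motivating example, let $\beta_k=0.1$ for H1 and C1, and $\beta_k=0.7$ for H2 and C2. Take

$$w_i(T)=T/100-\beta_i,\qquad w_j(t)=t/100+\beta_j.$$

For every $\Delta>0$,

$$\Delta/100+c_{ij}/\Delta\ge a_{ij}/5\ge\beta_i+\beta_j,$$

so (4) holds. Equation (5) gives $D(w)=750-670=80$. No network has less than 80 m².

### Example 2

This example shows that condition (2) cannot be dropped, and that the ratio 4 is the best possible.

**Property 7.** *For every $\rho>4$ there is a problem with three hot and three cold streams and $c_{\max}/c_{\min}<\rho$ with the following properties. A network of six exchangers is globally optimal. There is an $\varepsilon>0$ such that every stagewise network, with any number of stages, costs at least $C^*+\varepsilon$.*

*Proof.* **The data.** Choose $\beta>2$, $\gamma>1$ and $B'$ such that

$$B:=\beta(\gamma+1/\gamma)/2<B'<\sqrt\rho.$$

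Define $\lambda>\gamma$ by $2(\lambda-1/\lambda)=\beta(\gamma-1/\gamma)$. Number the streams $r=1,\dots,6$ cyclically, with the odd ones hot. Match $r$ joins streams $r-1$ and $r$ and has cost coefficient $a_r^2$, as listed in Table 2. The other three matches have coefficient $B'^2$.

*Table 2. Data for Example 2.*

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a_r$ | 1 | 1 | $\beta$ | 1 | 1 | $\beta$ |
| $s_r$ | $\lambda$ | $1/\lambda$ | $1/\gamma$ | $1/\lambda$ | $\lambda$ | $\gamma$ |

Starting from any $P_0$, define points $P_r=(T_r,\omega_r)$ by

$$P_r=P_{r-1}+(-1)^{r+1}a_r\,(s_r,-1/s_r)+\eta\,(1,s_r^{-2}). \tag{19}$$

For $\eta=0$, the choice of $\lambda$ gives $P_6=P_0$. For small $\eta>0$, restore this equality by changing $a_1$ and $a_2$ by $O(\eta)$. This is possible because the corresponding vectors in (19) are independent. The cost ratio stays below $\rho$.

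Give stream $r$ the range $[T_r-\eta,T_r+\eta]$ and flowrate $F_r=1$.

**The prices.** Let $w_r$ pass through $P_r$, with slope $s_r^{-2}$ on the lower half of the range and slope $s_{r+1}^{-2}$ on the upper half. By Table 2, hot prices are convex and cold prices are concave, each with a strict kink.

For match $r$, bound the two prices by their affine pieces of slope $s_r^{-2}$ and use (19). This gives

$$w_j(t)-w_i(T)\le\frac{2a_r}{s_r}-\frac{T-t}{s_r^2}\le\frac{a_r^2}{T-t}.$$

Equality holds exactly on one segment $S_r$. It pairs the upper half of stream $r-1$ with the lower half of stream $r$, at the constant difference $a_rs_r$.

For the other three matches, at $\eta=0$ one has

$$P_3-P_6=P_5-P_2=(B,-B),\qquad T_4-T_1=\beta/\gamma-2/\lambda>0.$$

So for small $\eta$, the pairs $(3,6)$ and $(5,2)$ satisfy (4) strictly, and the pair $(1,4)$ cannot exchange heat. The functions $w_r$ are therefore prices. The six exchangers $S_1,\dots,S_6$ form a network without splits whose cost is $D(w)$, so this network is optimal.

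**The gap.** Suppose that a sequence of stagewise networks has costs tending to $C^*$. A subsequence of their plans converges weakly to a plan of cost $C^*$. That plan is concentrated on the six segments, and its marginals force it to be uniform on each.

Some stagewise network in the sequence therefore transfers heat at six points $e_1,\dots,e_6$ whose temperatures are within $\eta/4$ of the midpoints of $S_1,\dots,S_6$. On stream $r$, the point $e_r$ is strictly colder than $e_{r+1}$.

Assign to a point of an exchanger in stage $m$ the position $m-1+z/Q$, with $z$ measured from the cold end. In a stagewise network, every stream temperature is a nondecreasing function of this position. The positions of $e_1,e_2,\dots,e_6,e_1$ would thus increase strictly, which is impossible. ∎

## Conclusions

For linear area costs with additive film resistances, the optimization of heat exchanger networks over all configurations has a finite solution, and one such solution is stagewise with isothermal mixing. Bypasses, recycles, nonisothermal mixing and intermediate heat carriers cannot improve on it. Any advantage they show within this model comes from limiting the number of stages. For general match-dependent costs, stagewise networks are optimal below the cost ratio 4 and can fail just above it.

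The results do not cover fixed charges, concave area costs, forbidden matches or a binding minimum approach temperature. The number of stages comes from a compactness argument, and finding an explicit bound for it remains open.

## Appendix A. Existence of prices

This appendix proves Property 2. Put $M=3Nc_{\max}/\delta$, and let $c^M$ be the truncated cost from the proof of Property 1.

We use Kantorovich duality in the following form (Santambrogio, 2015, Chapter 1). For measures of equal mass on compact metric spaces and a continuous cost, there exist a plan and continuous dual functions whose difference is at most the cost everywhere and equals it on the support of the plan. Applied to $c^M$, this gives $\pi$ and $w$ with

$$w_j(t)-w_i(T)\le c^M_{ij}(T,t),\qquad\text{with equality on }\operatorname{supp}\pi. \tag{A1}$$

In particular, (4) holds. It must be shown that the truncation is inactive on $\operatorname{supp}\pi$. The argument is a form of cyclical monotonicity; compare the $L^\infty$ estimates of Bouchitté *et al.* (2007).

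By (7), vertical heat transfer gives a plan $\pi_0$ with $T-t\ge\delta$. Partition the ranges $I_k$ into $N$ cells in total, each of length at most $\delta/3$. For a hot cell $A$ and a cold cell $B$, put the flow $\pi_0(A\times B)$ on an arc $A\to B$ and the flow $\pi(A\times B)$ on an arc $B\to A$.

The two plans have the same marginals, so these flows form a circulation. Every arc $B_1\to A_1$ of positive flow therefore lies on a simple cycle of arcs of positive flow,

$$B_1\to A_1\to B_2\to\dots\to A_m\to B_1,\qquad m\le N/2.$$

Choose any points $(y_r,z_r)\in\operatorname{supp}\pi\cap(A_r\times B_r)$, where $y_r$ and $z_r$ record both stream and temperature. Since $\pi_0(A_r\times B_{r+1})>0$, the temperature of $y_r$ exceeds that of $z_{r+1}$ by at least $\delta/3$. By (A1),

$$c^M(y_1,z_1)\le\sum_rc^M(y_r,z_r)=\sum_r\big[w(z_{r+1})-w(y_r)\big]\le\frac{3m\,c_{\max}}{\delta}\le\frac M2.$$

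Thus $c^M\le M/2$ holds $\pi$-almost everywhere, and by continuity on all of $\operatorname{supp}\pi$. The support therefore consists of contacts. It is compact and projects onto each $I_k$, so every temperature occurs in a contact.

By (A1), every contact has $T-t\ge c_{\min}/M=\delta^*$. Finally, on their ranges,

$$w_i(T)=\max_{j,\,t\in I_j}\big[w_j(t)-c^M_{ij}(T,t)\big],\qquad w_j(t)=\min_{i,\,T\in I_i}\big[w_i(T)+c^M_{ij}(T,t)\big].$$

These formulas show that the prices are nondecreasing and Lipschitz. ∎

## Appendix B. Local solution of the projected balances

Translate so that $x_0=0$ and $W_0=0$.

**Property 8.** *Let $E$ be a finite bipartite graph with $\alpha_i>0>\alpha_j$ on each edge $(i,j)$, and with each vertex either active ($F_k>0$) or latent. On $[0,\eta]$, let the $s_k$ be positive Lipschitz functions with $s_k(0)=s_0$. Let $W_k(x)=\int_0^xs_k^{-2}$, and let the $q_{ij}\ge0$ be bounded and measurable. If (15) holds, and (17) and (18) hold almost everywhere, then all $s_k$ are affine on a right neighborhood of $0$.*

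*Proof.* Put $\epsilon_k=\operatorname{sign}\alpha_k$ and $m_k=F_k|\alpha_k|$. Sums over $k$ run over the active vertices. Equation (17) becomes

$$m_ks_k'=\epsilon_k\Big(\sum_lq_{kl}-F_k\Big). \tag{B1}$$

Define the matrix $B$ by $(Bq)_k=\epsilon_k\sum_lq_{kl}$. If $z$ vanishes on the latent vertices, then

$$\sum_kz_k(Bq)_k=\sum_{(i,j)\in E}q_{ij}(z_i-z_j). \tag{B2}$$

**Step 1. A monotone quantity.** Let

$$g_k=\frac{s_0^3}{2}\Big(\frac{x}{s_0^2}-W_k\Big),\qquad y_k=\frac{2g_k}{x^2},$$

and let a dot denote differentiation with respect to $\tau=\ln x$. Direct calculation gives

$$y_k+\tfrac12\dot y_k=\frac{g_k'}{x}=\frac{s_k-s_0}{x}+O(x),\qquad y_k+\tfrac32\dot y_k+\tfrac12\ddot y_k=g_k''=s_k'+O(x). \tag{B3}$$

Since $g_k=O(x^2)$, the functions $y$, $\dot y$ and $\ddot y$ are bounded. At a latent vertex, $y_k=-1/\alpha_k+O(x)$ and $\dot y_k=O(x)$. Where $q_{ij}>0$, condition (18) gives $y_i=y_j$ and $\dot y_i=\dot y_j$.

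Multiply (B1) by $\dot y_k$ and sum over $k$. The terms containing $q$ cancel up to $O(x)$, and we obtain

$$\frac{d}{d\tau}\sum_k\Big[m_k\Big(\frac{y_k^2}{2}+\frac{\dot y_k^2}{4}\Big)+\epsilon_kF_ky_k\Big]=-\frac32\sum_km_k\dot y_k^2+O(e^\tau).$$

The differentiated sum is bounded, so $|\dot y|^2$ is integrable near $\tau=-\infty$. Since $\dot y$ is Lipschitz in $\tau$, it follows that $\dot y\to0$ as $x\downarrow0$.

**Step 2. The initial slopes exist.** Let $y(x_n)\to b$ along a sequence $x_n\downarrow0$. By Step 1 and (B3), both $y_k$ and $(s_k-s_0)/x$ tend to $b_k$ uniformly on $[x_n/2,x_n]$.

Average (B1) over this interval, and pass to a subsequence along which the averages of $q$ converge. This yields constants $\bar q_{ij}\ge0$ with

$$m_kb_k=(B\bar q)_k-\epsilon_kF_k,\qquad \bar q_{ij}=0\ \text{ unless }b_i=b_j. \tag{B4}$$

Consider the set $S$ of all vertices sharing one value of $b$. If $S$ contains a latent vertex $k$, that value is $-1/\alpha_k$. Otherwise, summing (B4) over $S$ shows that it is $-\sum_S\epsilon_kF_k/\sum_Sm_k$.

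Only finitely many vectors $b$ are therefore possible. The set of limit points of the bounded continuous curve $y$ is connected, so it is a single point $b$. In particular,

$$s_k(x)=s_0+b_kx+o(x).$$

If $b_i\ne b_j$, then $y_i\ne y_j$ for small $x>0$, and so $q_{ij}=0$ there. Shorten the interval and delete these edges.

**Step 3. The remainder vanishes.** Define

$$\bar s_k=s_0+b_kx,\qquad\sigma_k=s_k-\bar s_k,\qquad h_k=W_k-\int_0^x\bar s_k^{-2}.$$

Then $\sigma=o(x)$ and $h=o(x^2)$, and both vanish at latent vertices. On each remaining edge $\bar s_i=\bar s_j$. Hence $h_i-h_j=W_i-W_j\ge0$, and this difference is zero where $q_{ij}>0$. By (B1) and (B4),

$$m_k\sigma_k'=\big(B(q-\bar q)\big)_k. \tag{B5}$$

Put

$$G=-\sum_km_k\sigma_kh_k,\qquad R=\sum_{(i,j)}\bar q_{ij}(h_i-h_j)\ge0.$$

From (B5) and (B2), for small $x$ and some constant $\kappa_1>0$,

$$G'=R+\sum_km_k\sigma_k\big(\bar s_k^{-2}-s_k^{-2}\big)\ge R+\kappa_1|\sigma|^2. \tag{B6}$$

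Since $G(0)=0$, the function $G$ is nonnegative and nondecreasing.

Integrating (B5) gives

$$(-m_k\sigma_k)_k=x\,B\bar q-B\int_0^xq.$$

This vector lies in the fixed cone generated by $B\bar q$ and the negatives of the columns of $B$. By Carathéodory's theorem, it is a nonnegative combination of linearly independent generators. There are finitely many such sets of generators, so it can be written as $\nu B\bar q-B\zeta$ with $\zeta\ge0$ and $0\le\nu\le\kappa_2|\sigma|$, for a constant $\kappa_2$.

Using (B2) and then (B6), almost everywhere,

$$G=\nu R-\sum_{(i,j)}\zeta_{ij}(h_i-h_j)\le\kappa_2|\sigma|R\le\kappa_3\,(G')^{3/2}.$$

Suppose that $G(x)>0$ for all small $x>0$. Then $(G^{1/3})'$ is bounded below by a positive constant, so $G\ge\kappa_4x^3$ with $\kappa_4>0$. This contradicts $G=o(x^3)$.

Since $G$ is nondecreasing, it must vanish on an initial interval. By (B6), $\sigma=0$ on that interval. ∎
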